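# A sharp $L_p$ threshold for non-anticipating approximation of the forced Navier–Stokes equations, with applications to splitting methods

Claude

*Autonomous unpublished manuscript*

## Abstract

One motivation for splitting algorithms in Banach spaces is the approximation of three-dimensional Navier–Stokes flows in $L_p$. We determine the exponents for which such approximation is possible. We consider the forced equations on $\mathbb R^3$ and measurable schemes that are *non-anticipating*: the approximation up to time $t$ uses only the force up to time $t$. For $3\le p<\infty$, an explicit forward–backward scheme converges strongly on every compact interval on which the $L_p$ solution exists. Our main result is that no such scheme works for all data when $p<3$. We construct forces, indexed by sequences of coin tosses, that are smooth for $t>0$ and lie in $L_1(0,1;L_p)$ for all $1\le p<3$. Every measurable non-anticipating scheme fails, with probability one, to converge to a Leray solution starting from rest (a weak solution with the strong energy inequality). It fails even in distributions and on arbitrarily short initial time intervals. In particular, the corresponding random force admits no adapted Leray solution.

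**MSC:** 47J25; 47H05; 35Q30; 65M12; 35R60

**Keywords:** Forward–backward algorithm; Monotone inclusion; Navier–Stokes equations; Leray solution; Tsirelson's equation

## 1 Introduction

Let $E$ be a real Banach space with duality map $J$, and let $A:E\to E^*$ and $B:E\to 2^{E^*}$ be monotone. The standard method for the problem

$$\text{find } u\in E \text{ such that } 0\in Au+Bu \tag{1}$$

is the forward–backward algorithm (FBA) $x_{n+1}=(J+\lambda B)^{-1}(Jx_n-\lambda Ax_n)$; see Passty [1] for Hilbert spaces. Shehu [2] and Kimura and Nakajo [3] studied variants in 2-uniformly convex, uniformly smooth spaces. In the same setting, Adamu et al. [4] proposed an inertial Halpern-type variant.

The reason given in [4] for leaving Hilbert spaces is the Navier–Stokes system on $\mathbb R^3$. We write it with unit viscosity and with a force:

$$\partial_tu-\Delta u+\operatorname{div}(u\otimes u)+\nabla P=f,\qquad \operatorname{div}u=0,\qquad u(0)=u_0. \tag{2}$$

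Leray's theory [5] gives existence in $L_2$, without uniqueness. For larger exponents one has the following classical result, where $\mathbb P$ is the Leray projection.

**Theorem 1.1** ([6–8]; see also [9]) *Let $3\le p<\infty$, let $u_0\in L_p$ be divergence free, and let $f\in L_1(0,1;L_p)$. For some $\tau>0$, the equation*

$$u(t)=e^{t\Delta}u_0+\int_0^te^{(t-s)\Delta}\mathbb P\big(f-\operatorname{div}(u\otimes u)\big)\,ds \tag{3}$$

*has a unique solution in $C([0,\tau];L_p)$, intersected with $L_5(\mathbb R^3\times(0,\tau))$ if $p=3$. If also $u_0\in L_2$ and $f\in L_1(0,1;L_2)$, it is a Leray solution.*

We call it the $L_p$ solution. Adamu et al. suggest that algorithms in $L_p$ may be needed to approximate it. This raises two questions. Does a splitting method approximate the $L_p$ solution? Is anything beyond $L_2$ really needed?

The strongest published obstruction in $L_2$ is due to Albritton, Brué and Colombo, who built on work of Vishik and of Jia and Šverák [10].

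**Theorem 1.2** ([11]) *There are a divergence-free $\bar U\in C_c^\infty(\mathbb R^3)$, a number $\lambda$ with $\operatorname{Re}\lambda>0$, and a nonzero complex divergence-free $V\in\bigcap_kH^k$ such that the fields $\bar u=t^{-1/2}\bar U(x/\sqrt t)$ and $v=t^{\lambda-1/2}V(x/\sqrt t)$ satisfy*

$$\partial_tv-\Delta v+\mathbb P\operatorname{div}(\bar u\otimes v+v\otimes\bar u)=0 .$$

*Moreover, (2) has two Leray solutions for $u_0=0$ and some $f\in L_1(0,\tau;L_2)$.*

A stochastic version appears in [12], and a computer-assisted proof of nonuniqueness without force is given in the preprint [13]. Nonuniqueness, however, does not prevent an algorithm from converging. Problem (1) may have many solutions, and the purpose of Halpern's anchor is to select one. It is therefore conceivable that a good algorithm selects a Leray solution for all $L_2$ data.

We prove that no measurable non-anticipating algorithm does so (Theorem 3.10). No stability, consistency or convergence rate is assumed. The counterexample has $u_0=0$ and a force that is singular at one point of space-time and lies in $L_1(0,1;L_p)$ for every $1\le p<3$. We also show, by standard tools, that an explicit forward–backward scheme converges when $p\ge3$ (Theorem 4.1). The threshold is thus exactly $p=3$. Unlike results on the failure of a particular regularization, such as [14] for passive scalars, Theorem 3.10 treats all non-anticipating schemes with one family of forces.

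The proof makes *every* Leray solution carry one bit through infinitely many scales. At each scale a coin toss in the force decides whether the bit is flipped. A non-anticipating limit would then define the parity of infinitely many coin tosses measurably, which is impossible. This mechanism is Tsirelson's [15, 16]; see [17] for spontaneous randomness in a multiscale model. Our task is to realize it in (2). We build nonlinear operations on a small signal, at an uncontrolled cost in energy. We then amplify the signal to a scale at which that cost is negligible, so that the energy inequality places every Leray solution in the controlled regime.

Theorem 1.2 supplies the amplification. The signal is the time integral of $\int u\otimes u\,dx$, whose role in large-time asymptotics is known from [18] and which was controlled by forces in [19]. Programming a fluid across scales was proposed by Tao [20], and forced flows that detect halting are constructed in [21]. Our treatment of undecided bits borrows the idea of the purification gate of [22].

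## 2 Preliminaries

Until Sect. 4 we take $u_0=0$ and $f\in L_1(0,1;L_2)$.

**Definition 2.1** A *Leray solution* on $(0,\tau)$ is a weakly $L_2$-continuous distributional solution $u\in L_\infty(0,\tau;L_2)\cap L_2(0,\tau;H^1)$ of (2) such that

$$\|u(t)\|_2^2+2\int_s^t\|\nabla u\|_2^2\le\|u(s)\|_2^2+2\int_s^t\langle f,u\rangle\qquad(s<t<\tau) \tag{4}$$

for $s=0$ and for almost every $s>0$.

**Lemma 2.2** ([5, 9])

(i) *A Leray solution exists. Each one satisfies (3), and both $\|u(t)\|_2^2$ and $\int_0^t\|\nabla u\|_2^2$ are at most $(\int_0^t\|f\|_2)^2$.*

(ii) *If (4) holds from time $s$, then $u$ coincides with any strong solution $u'\in C([s,s'];H^1)\cap L_2(s,s';H^2)$ with $u'(s)=u(s)$.*

(iii) *Without force, a small $H^1$ datum $a$ at time $s$ has a global strong solution, and $\|u'(t)\|_{H^2}\le C\|a\|_{H^1}$ for $t\ge s+1/4$.*

**Definition 2.3** A *non-anticipating scheme* on a set of forces is a sequence of maps $\mathcal A_n$ from that set to distributions on $\mathbb R^3\times(0,1)$ such that:

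- $f\mapsto\langle\mathcal A_nf,\phi\rangle$ is Borel for each test field $\phi$;
- $\mathcal A_nf=\mathcal A_nf'$ on $\mathbb R^3\times(0,t)$ whenever $f=f'$ there.

Let $\mathbb S$ be the space of traceless symmetric $3\times3$ matrices, with inner product $S:S'$. Write $M^\circ$ for the traceless part of $M$, and $a\odot b=(a\otimes b+b\otimes a)^\circ$. With $G_t$ the heat kernel, put

$$X=(L_1\cap H^3)(\mathbb R^3;\mathbb S),\qquad \mathcal K\Sigma=\mathbb P\operatorname{div}\Sigma,\qquad m\Sigma=\int\Sigma\,dx,\qquad \iota S=SG_1 .$$

Unlabelled norms of such fields are those of $X$.

A *control* is a smooth pair $(\zeta,F)$, with $\zeta$ divergence free and $F$ taking values in $\mathbb S$. Its *force* is

$$f=\partial_t\zeta-\Delta\zeta+\operatorname{div}(\zeta\otimes\zeta+F),$$

and its *cost* is $\int(\|f\|_2+\|F\|_1+\|\zeta\|_2^2)\,dt$. If

$$\partial_t\Sigma-\Delta\Sigma=F-\zeta\odot v-(v\otimes v)^\circ,\qquad v=\mathcal K\Sigma, \tag{5}$$

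then $u=\zeta+v$ solves the Navier–Stokes equations with this force.

Equation (5) is invariant under translations. It is also invariant under *shrinking by $\theta$*, which replaces $(\Sigma,\zeta,F)$ by $(\Sigma,\theta^{-1/2}\zeta,\theta^{-1}F)(x/\sqrt\theta,t/\theta)$. For $\theta\le1$, shrinking multiplies the cost by at most $\theta^{1/4}$.

**Definition 2.4** A *stage* consists of a ratio $T>1$, a shift $a\in\mathbb R^3$, and a control compactly supported in $\mathbb R^3\times(1,T)$. We identify it with the map

$$\Sigma(\cdot,1)\longmapsto\Sigma(\sqrt T\,\cdot+a,\,T),$$

defined when (5) has a solution in $C([1,T];X)$. The stage is *homogeneous* if $F=0$. Shifts are zero unless mentioned.

By invariance, a composition of stages is a stage. The right side of (5) is a continuous polynomial from $X$ to $L_1\cap H^2$, and $e^{t\Delta}$ maps the latter space to $X$ with norm at most $C(1+t^{-1/2})$. Hence the linearization of (5) at $0$ is uniquely solvable. By the implicit function theorem, (5) is solvable for small $\Sigma(1)$ and $F$, with holomorphic dependence after complexification.

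Put $D_T\Sigma=\Sigma(\sqrt T\,\cdot)$ and

$$H_T=T^{3/2}D_Te^{(T-1)\Delta}=e^{(1-1/T)\Delta}\,T^{3/2}D_T .$$

We shall use the following elementary properties.

- **P1:** The $H_T$, $T\ge1$, are uniformly bounded on $X$. Also $H_TH_{T'}=H_{TT'}$, $H_T\iota=\iota$, and $H_T\to\iota m$ strongly as $T\to\infty$.
- **P2:** The stage of ratio $2$ with control $(0,\varepsilon F_0)$ sends $\varepsilon\Sigma$ to $2^{-3/2}\varepsilon(H_2\Sigma+\Sigma_0+O(\varepsilon))$, uniformly for bounded $\Sigma$. Here $\Sigma_0=2^{3/2}D_2\int_1^2e^{(2-s)\Delta}F_0\,ds$, so $m\Sigma_0=\iint F_0$. These $\Sigma_0$ are dense in $X$, as one sees by concentrating $F_0$ near $t=2$.

Let $\mathcal L$ be the semigroup of derivatives at $0$ of homogeneous stages. Let $\overline{\mathcal L}$ be the closure of $\{cL:c>0,\ L\in\mathcal L\}$ among bounded operators, for uniform convergence on compact sets. Multiplication is separately continuous, so $\overline{\mathcal L}$ is a semigroup. By P1 it contains $\iota m$.

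For a unit vector $\nu$, let $Q_\nu=\frac12(3\nu\otimes\nu-I)$. We write $Q=Q_{e_3}$ and $\mathbf q=\iota Q$.

## 3 Main result

The proof of the main theorem is divided into lemmas. Let $W_T$ be the stage of ratio $T$ with zero control.

**Lemma 3.1** *There are $r_0,C>0$ such that, on the ball $\|\Sigma\|\le r_0$,*

$$\|T^{3/2}W_T\Sigma-H_T\Sigma\|\le C\|\Sigma\|^2\qquad(T>1). \tag{6}$$

*On this ball the maps $T^{3/2}W_T$ are uniformly Lipschitz. As $T\to\infty$ they converge, uniformly on compact sets, to $\iota\sigma$, where $\sigma(\Sigma)=\lim_{t\to\infty}m\Sigma(t)$. The map $\sigma$ is holomorphic and $D\sigma(0)=m$.*

*Proof* We work on a small complex ball. The elements $\Xi_k=2^{3k/2}W_2^k\Sigma$ satisfy $\Xi_{k+1}=H_2\Xi_k+d_k$ with $\|d_k\|\le C2^{-3k/2}\|\Xi_k\|^2$. Thus

$$\Xi_k=H_2^k\Sigma+\sum_{i<k}H_2^{k-1-i}d_i .$$

By P1 and induction, $\|\Xi_k\|\le C\|\Sigma\|$ and $\sum\|d_i\|\le C\|\Sigma\|^2$. This gives (6) and pointwise convergence for $T=2^k$. For other $T$, compose with one more free stage of ratio at most $2$. Cauchy's estimates give the remaining assertions on a smaller ball. □

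**Lemma 3.2** *For every unit vector $\nu$ and every real $c\ne0$, the operators*

$$\Sigma\mapsto\big(\nu\cdot(m\Sigma)\nu\big)\,\iota Q_\nu\qquad\text{and}\qquad\Sigma\mapsto c\,\big(\nu\cdot(m\Sigma)\nu\big)\,\mathbf q$$

*belong to $\overline{\mathcal L}$.*

*Proof* The set $\mathcal H=\{M\in\operatorname{End}(\mathbb S):\iota Mm\in\overline{\mathcal L}\}$ is a closed semigroup, stable under positive multiples. Let $L\in\mathcal L$ come from the control $(\beta\zeta,0)$ with ratio $2$. Integrating the linearization of (5) gives $2^{3/2}mL\iota=I+\beta Z_\zeta+O(\beta^2)$, where

$$S':Z_\zeta S=-2\int_1^2\!\!\int\zeta\cdot S'\mathcal K(SG_t)\,dx\,dt .$$

Taking $\beta=1/n$ and $n$th powers shows that $e^Z\in\mathcal H$ for all $Z$ in the linear space $\mathcal Z=\{Z_\zeta\}$.

Under rotations, $\operatorname{End}(\mathbb S)=V_0\oplus\dots\oplus V_4$, with $V_l$ irreducible of dimension $2l+1$. Since $\mathcal Z$ is invariant, it is a sum of some of the $V_l$. Let $k=(1,i,0)$ and $S=k\otimes k$. With the pairing extended bilinearly, the functional $Z\mapsto S:ZS$ has weight $\pm4$ under rotations about $e_3$, so it vanishes on $V_0,\dots,V_3$. It does not vanish on $\mathcal Z$, because the Fourier transform of $S\mathcal K(SG_t)$ is

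$$-ik\,(k\cdot\xi)^3|\xi|^{-2}e^{-t|\xi|^2},$$

which is not parallel to $\xi$. Therefore $V_4\subset\mathcal Z$.

Let $Z$ act as $6,-4,1$ on the subspaces of $\mathbb S$ of weights $0,\pm1,\pm2$ about $\nu$. It is symmetric and invariant under rotations about $\nu$. It is orthogonal to $I$ and to the square of the generator of those rotations, and these two span the invariant elements of $V_0\oplus V_2$. Hence $Z\in V_4$. Consequently $\mathcal H$ contains

$$\Pi_\nu=\lim_{t\to\infty}e^{-6t}e^{tZ},\qquad\Pi_\nu S=(\nu\cdot S\nu)Q_\nu .$$

Finally, $\Pi_{\nu'}Q_\nu=\frac12(3(\nu\cdot\nu')^2-1)Q_{\nu'}$. So $\Pi_{e_3}\Pi_{\nu'}Q_\nu$ is a nonzero multiple of $Q$ for generic $\nu'$. Its sign can be reversed, since $\Pi_{e_3}\Pi_{e_2}\Pi_{e_1}Q=-Q/8$. □

The next lemma turns Theorem 1.2 into an amplifier with a single dominant mode.

**Lemma 3.3** *There are a homogeneous stage $\Phi$, a number $\mu>1$, and $\eta\in X$, $\ell\in X^*$ with $\ell(\eta)=1$, such that:*

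(i) *$\mu^{-n}D\Phi(0)^n\to\ell(\cdot)\eta$ in operator norm.*

(ii) *The numbers $\ell(\mathbf q)$, $\ell(\iota m\eta)$ and $(m\eta)_{33}$ are positive, $|x|\eta\in L_1$, and $K=\mathcal K\iota m\eta$ satisfies $\int(K\otimes K)^\circ\ne0$.*

(iii) *$\Phi^n(\mu^{-n}\Sigma)\to\Gamma(\ell(\Sigma))$ uniformly on a ball about $0$, where $\Gamma(z)=z\eta+O(z^2)$ is holomorphic.*

*Proof* *Step 1: large gain.* Let $L_*$ be the linearized map of ratio $2$ with $\zeta=\bar u$. Cutting $\bar u$ off near $t=1$ and $t=2$ shows that $L_*$ is a norm limit of elements of $\mathcal L$.

The difference $L_*-2^{-3/2}H_2$ is compact. Indeed, the sources $\bar u\odot v$ are bounded in $H^2$ and have a fixed compact support, so they are relatively compact in $L_1\cap H^{3/2}$. The heat semigroup maps this space to $X$ with norm $O(t^{-3/4})$. By P1, the essential spectral radius of $L_*$ is therefore at most $2^{-3/2}$.

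With $v$ from Theorem 1.2, put $\Sigma(t)=-\int_0^te^{(t-s)\Delta}(\bar u\odot v)\,ds$. Then $\mathcal K\Sigma=v$, and $\Sigma(1)$ is a complex eigenvector of $L_*$ with eigenvalue $2^\lambda$. So the spectral radius exceeds $1$, and the spectral subspace $X_u$ of the eigenvalues of maximal modulus is finite dimensional. Along a subsequence,

$$L_*^n/\|L_*^n\|\to N\ne0\ \text{ in norm},\qquad\operatorname{ran}N\subset X_u,\qquad\|L_*^n\|\to\infty .$$

*Step 2: input and output.* By Lemma 3.2, the closed span of $\mathcal L\mathbf q$ contains $\iota\mathbb S$. Using shifts, it contains all translates of these Gaussians. It thus contains every field with Fourier transform in $C_c^\infty$, and equals $X$. Choose $L_1\in\mathcal L$ with $\Sigma'=NL_1\mathbf q\ne0$.

We have $v'=\mathcal K\Sigma'\ne0$. Otherwise $L_*^n\Sigma'=2^{-3n/2}H_2^n\Sigma'\to0$, which is impossible in $X_u\setminus\{0\}$.

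Suppose that $mL\Sigma'=0$ for all $L\in\mathcal L$. Differentiating in $\beta$ as in Lemma 3.2 shows that $S\widehat{v'}(\xi)$ is parallel to $\xi$ for every $S\in\mathbb S$ and almost every $\xi$. For $b\in\mathbb C^3\setminus\{0\}$, the vectors $Sb$ span at least two dimensions. So $v'=0$, a contradiction. Lemma 3.2 now gives $L_2\in\overline{\mathcal L}$ with range $\mathbb R\mathbf q$ and $L_2\Sigma'=\mathbf q$. Hence

$$L_2NL_1=\ell_0(\cdot)\mathbf q,\qquad\ell_0(\mathbf q)=1 .$$

Approximate first $L_2$ on $X_u$, and then $N$ by a sufficiently high power of $L_*$. We obtain $M=D\Phi(0)\in\mathcal L$ and $\Lambda\ge2$ with $M/\Lambda$ as close in norm to this projection as we wish. Perturbation of a simple eigenvalue gives (i), with $(\eta,\ell)$ close to $(\mathbf q,\ell_0)$.

*Step 3: proof of (ii).* Positivity follows from closeness. The Fourier transform of $\mathcal K\mathbf q$ is proportional to $\xi_3(e_3-\xi_3\xi/|\xi|^2)e^{-|\xi|^2}$. The share of its energy in the third component is

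$$\int_0^1c^2(1-c^2)^2dc\Big/\int_0^1c^2(1-c^2)\,dc=\frac47\ne\frac13 .$$

So $\int(K\otimes K)^\circ\ne0$, again by closeness.

Write $\mu\eta=M_0\eta+\kappa$, where $M_0$ is the heat flow followed by the dilation and shift of $\Phi$. The Duhamel term $\kappa$ has a compactly supported source, so it lies in $L_1((1+|x|)dx)$. The powers of $M_0$ are bounded on this space and on $X$. Thus $\eta=\sum_{j\ge0}\mu^{-j-1}M_0^j\kappa$ has a first moment.

*Step 4: proof of (iii).* This is Poincaré's classical construction. Let $\mathcal R=\Phi-M$. Put $\Xi_k=\mu^k\Phi^{n-k}(\mu^{-n}\Sigma)$ for $0\le k\le n$, and $\Xi_k=0$ for $k>n$. The orbit equations are equivalent to

$$\Xi_k=1_{k\le n}\,\mu^{k-n}M^{n-k}\Sigma+\sum_{i>k}\mu^kM^{i-k-1}\mathcal R(\mu^{-i}\Xi_i).$$

For $\|\Xi_i\|\le r$, the $i$th summand has Lipschitz constant at most $Cr\mu^{-i}$. So for small $r$ and $\Sigma$, the right side is a contraction of $\{\sup_k\|\Xi_k\|\le r\}$ in the norm $\sup_k\mu^{-k/2}\|\Xi_k\|$. By (i), its first term converges in this norm to the constant sequence $\ell(\Sigma)\eta$, uniformly in $\Sigma$. The fixed points therefore converge uniformly, also for complex $\Sigma$. Their zeroth entries give (iii). □

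**Lemma 3.4** *There is a homogeneous stage $\Psi_0$ such that, for $\gamma=\sigma\circ\Psi_0\circ\Gamma$, the matrices $\gamma'(0)$ and $\gamma''(0)$ are linearly independent.*

*Proof* Solve (5) for $t\ge1$ with datum $\Gamma(z)$ and a compactly supported control $(\beta\zeta,0)$. Write

$$\Sigma=z\Sigma_1+z^2\Sigma_2+\cdots,\qquad v_i=\mathcal K\Sigma_i,\qquad S_i(t)=m\Sigma_i(t).$$

Suppose the lemma is false. Then $S_1(\infty)$ and $S_2(\infty)$ are always dependent. At $\beta=0$ we have $S_1\equiv m\eta\ne0$. After a substitution $z\mapsto z+cz^2$, we may assume $S_2(\infty)=0$ at $\beta=0$. Then $\partial_\beta S_2(\infty)|_{\beta=0}$ is a multiple of $m\eta$.

Fix $0\ne M\in\mathbb S$ with $M:m\eta=0$. From (5),

$$S_2'(t)=-\int\big(\beta\zeta\odot v_2+(v_1\otimes v_1)^\circ\big)\,dx . \tag{7}$$

Differentiating at $\beta=0$, where all quantities are evaluated from now on, gives

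$$\int_1^\infty\!\!\int\big(\zeta\cdot Mv_2+\partial_\beta v_1\cdot Mv_1\big)=0 .$$

Here $\|v_1\|_2+\|\partial_\beta v_1\|_2=O(t^{-5/4})$, and $\partial_\beta v_1$ solves the heat equation with source $-\mathcal K(\zeta\odot v_1)$ and zero datum. Put

$$\phi(t)=\int_t^\infty e^{(s-t)\Delta}\mathbb PMv_1(s)\,ds,\qquad h=(\nabla\phi+\nabla\phi^{T})v_1 .$$

By duality, $\iint\zeta\cdot(Mv_2+h)=0$. Since $\zeta$ is arbitrary,

$$\xi\times(M\hat v_2+\hat h)=0\qquad\text{for every }t>1. \tag{8}$$

Because $|x|\eta\in L_1$, we have $\hat v_1(t)\in H^1$ for $t>1$. Also $\nabla\phi(t)\in L_2$. Hence $(1+|x|)h\in L_1$ and $\hat h\in C^1$. On the other hand,

$$\hat v_2=i\big(S_2\xi-|\xi|^{-2}(\xi\cdot S_2\xi)\,\xi\big)+o(|\xi|),\qquad S_2=S_2(t).$$

Expand (8) at $\xi=0$. The first-order terms give $\hat h(0)=0$. The second-order terms show that $|\xi|^2$ divides the polynomial $(\xi\cdot S_2\xi)(\xi\times M\xi)$.

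The polynomial $|\xi|^2$ is irreducible. The components of $\xi\times M\xi$ are harmonic quadratic forms, not all zero, and $\xi\cdot S_2\xi$ is harmonic. It follows that $S_2(t)=0$ for all $t>1$.

By (7), $\int(v_1\otimes v_1)^\circ dx=0$ for all $t>1$. Rescaling and using $H_t\eta\to\iota m\eta$, we obtain $\int(K\otimes K)^\circ=0$. This contradicts Lemma 3.3(ii). □

We can now perform nonlinear operations on arbitrarily weak signals.

**Definition 3.5** A map $\Theta$ from a bounded set $D\subset X$ to $X$ is *realizable* if, for every $\delta>0$, there is $\rho>0$ with the following property. For each $\varepsilon\in(0,\rho)$ there are a stage $\Psi$ and $\varepsilon'\in(0,\delta)$ such that $\Psi(\varepsilon\Sigma')$ is defined and

$$\|\Psi(\varepsilon\Sigma')/\varepsilon'-\Theta(\Sigma)\|\le\delta\qquad\text{whenever }\Sigma\in D,\ \|\Sigma'-\Sigma\|\le\rho .$$

A function $\varphi:\mathbb R\to\mathbb R$ is *realizable* if $z\mathbf q\mapsto\varphi(z)\mathbf q$ is realizable on every compact segment.

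Compositions, positive multiples and uniform limits of realizable maps are realizable. For a composition, use the $\rho$ of the outer map as the $\delta$ of the inner one. Elements of $\mathcal L$ are realizable on bounded sets, with $\varepsilon'=\varepsilon$. Hence elements of $\overline{\mathcal L}$ are realizable on compact sets. By Lemmas 3.3(i), (ii) and 3.2, the map $\Sigma\mapsto\ell(\Sigma)\mathbf q$ is realizable on every *bounded* set.

**Lemma 3.6** *Affine functions are realizable. For every $\delta>0$ there is a realizable $\varphi:\mathbb R\to[-1,1]$ such that*

$$\pm\sin y\ge\tfrac14\quad\Longrightarrow\quad|\varphi(y)\mp1|\le\delta . \tag{9}$$

*Proof* Lemma 3.2 realizes $z\mapsto cz$. Property P2, followed by $\iota m$, realizes $z\mapsto z+c$.

We claim that $z\mathbf q\mapsto\iota\gamma(\ell(\mathbf q)z)$ is realizable for small $|z|$. Given $\varepsilon<\rho$, choose $n$ and $T'\in(1,\mu^{2/3}]$ with $\varepsilon T'^{-3/2}=\mu^{-n}$. If $\|\Sigma'-z\mathbf q\|\le\rho$, then (6) gives

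$$W_{T'}(\varepsilon\Sigma')=\mu^{-n}\big(z\mathbf q+O(\rho)\big).$$

Apply $W_T\Psi_0\Phi^n$ and put $\varepsilon'=T^{-3/2}$. By Lemmas 3.3(iii) and 3.1, the error is as small as required when $T$ is large and $\rho$ is small. This proves the claim.

The form $\nu\cdot\gamma'(0)\nu$ is nonzero and traceless, hence indefinite. A quadratic form that vanishes on the zero cone of an indefinite one is a multiple of it. So Lemma 3.4 gives a unit vector $\nu$ with

$$\nu\cdot\gamma'(0)\nu=0\ne\nu\cdot\gamma''(0)\nu .$$

By Lemma 3.2, we can realize near $0$ a function $\psi(z)=cz^2+O(z^3)$ with $c\ne0$. Therefore $z^2=\lim_{s\to0}\psi(sz)/(cs^2)$ is realizable.

Applying $z\mapsto2z^2-1$ a total of $k$ times to $1-y^2/(2\cdot4^k)$ gives functions that converge locally uniformly to $\cos y$. Thus $\sin y$ is realizable.

Finally, $\chi(z)=1-(1-z^2)^2$ is realizable. It is increasing on $[0,1]$, with fixed points $0$, $\alpha=(\sqrt5-1)/2$ and $1$. Its iterates tend to $0$ on $[0,\alpha)$ and to $1$ on $(\alpha,1]$. Take $\varphi(y)=2\chi^{\circ k}(\alpha+\frac14\sin y)-1$ with $k$ large. □

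The next lemma concerns arbitrary Leray solutions. Let $(\zeta,F)$ be a control of finite cost on $(0,\tau)$, with $\|\zeta(t)\|_2\to0$ as $t\to0$. For $u\in L_2(\mathbb R^3\times(0,t))$, set

$$\Sigma(t)=\int_0^te^{(t-s)\Delta}\big(F+(\zeta\otimes\zeta-u\otimes u)^\circ\big)\,ds\in L_1 . \tag{10}$$

If $u$ is a Leray solution for the force of the control, then (3) gives $u=\zeta+\mathcal K\Sigma$.

**Lemma 3.7** *For every $R$ there are $T_0$ and $R'$ with the following property. Suppose the control has cost at most $R$ on $(0,1)$ and vanishes on $[1,T_1]$, where $T_0<T_1<\tau$. Then every Leray solution satisfies*

$$\|D_{T_1}\Sigma(T_1)\|\le R'\,T_1^{-3/2}.$$

*After $T_1$, the field $\Sigma$ agrees with the $X$-valued solution of (5) for as long as the latter exists.*

*Proof* Rescale so that $T_0\ge4$ becomes time $1$. By Lemma 2.2(i) and (10), the rescaled fields satisfy, for $t\le1$,

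$$\|u(t)\|_2^2+\int_0^1\|\nabla u\|_2^2\le2R^2T_0^{-1/2},\qquad\|\Sigma(t)\|_1\le(R+R^2T_0)T_0^{-3/2}.$$

Choose $s\in(\frac14,\frac12)$ from which (4) holds and at which $\|u(s)\|_{H^1}\le CRT_0^{-1/4}$. For large $T_0$, Lemma 2.2(ii), (iii) show that $u$ is strong on $[s,1]$, with $\|u\|_{H^2}\le CRT_0^{-1/4}$ on $[\frac34,1]$. Duhamel's formula gives

$$\|\Sigma(1)\|\le C\|\Sigma(\tfrac34)\|_1+C\sup_{[3/4,1]}\|u\|_{H^2}^2 .$$

This is at most $r_0$ if $T_0=T_0(R)$ is large.

Any continuation of $\Sigma$ in $X$ extends this strong solution. The extension equals $u$ by Lemma 2.2(ii), so the continuation equals (10). Lemma 3.1 now gives the estimate with $R'=Cr_0T_0^{3/2}$. □

**Lemma 3.8** *There are $T>1$ and $g,h\in C_c^\infty(\mathbb R^3\times(1,T);\mathbb R^3)$ with the following property. Put $t_j=T^{-j}$ and, for $\omega\in\{0,1\}^{\mathbb N}$,*

$$f_\omega(x,t)=\sum_{j\ge1}t_j^{-3/2}\,(g+\omega_jh)\big(x/\sqrt{t_j},\,t/t_j\big). \tag{11}$$

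*There are real Borel functions $y_j$ of $(\omega_i)_{i>j}$ and of $u|_{(0,t_j)}\in L_2(\mathbb R^3\times(0,t_j))$ such that every Leray solution for $f_\omega$ on $(0,\tau)$, $\tau\le1$, satisfies*

$$\pm\sin\Big(y_j+\frac{3\pi}4\omega_j\Big)\ge\frac14\quad\Longrightarrow\quad\Big|y_{j-1}\mp\frac\pi2\Big|\le\frac\pi8 \tag{12}$$

*whenever $t_{j-1}<\tau$. Every such solution is smooth for $t>0$.*

*Proof* *Step 1: constants determined by the amplifier.* Fix $z_0>0$ so small that Lemma 3.3(iii) applies on a neighbourhood of $\{z\mathbf q/\ell(\mathbf q):|z|\le z_0\}$, that $\|\Gamma(z)\|<r_0/2$ for $|z|\le z_0$, and that $z\mapsto\ell(\iota\sigma\Gamma(z))$ is strictly increasing there. The last condition is possible because its derivative at $0$ is $\ell(\iota m\eta)>0$.

Choose an affine functional $Y=c_1\ell+c_2$ with

$$Y\big(\iota\sigma\Gamma(\pm z_0)\big)=\pm\pi/2 .$$

Choose $F_0$ in P2 with $c_1\ell(\Sigma_0)=3\pi/4$.

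Let $\Phi$ have ratio $T_\Phi$ and cost $C_\Phi$, and put $R=1+C_\Phi\sum_{k\ge1}T_\Phi^{-k/4}$. The control of $\Phi^n$, shrunk to end at time $1$, has cost at most $R-1$ for every $n$. Take $T_0$ and $R'$ from Lemma 3.7.

*Step 2: one block.* Let $\delta>0$ be small. Constants in $O(\delta)$ below depend only on the objects fixed so far. Take $\varphi$ from Lemma 3.6. The map $\Theta(\Sigma)=\varphi(Y(\Sigma))\mathbf q$ is realizable on the bounded set

$$\{H_2\Sigma+b\Sigma_0:\ \|\Sigma\|\le R',\ b\in\{0,1\}\}.$$

Let $\rho$ correspond to $\delta$.

Choose $T_1>T_0$ so large that $\varepsilon=T_1^{-3/2}<\rho$, that the error $O(\varepsilon)$ in P2 is at most $\rho$ for these inputs, and that

$$\|T_1^{3/2}W_{T_1}\Gamma(z)-\iota\sigma\Gamma(z)\|\le\delta\qquad(|z|\le z_0).$$

Let $\Psi$ and $\varepsilon'$ realize $\Theta$ at input amplitude $2^{-3/2}\varepsilon$. Let $I_b$ be the stage of ratio $2$ with control $(0,b\varepsilon F_0)$. For large $n$, define $T'$ by $\varepsilon'T'^{-3/2}=z_0\mu^{-n}/\ell(\mathbf q)$, and set

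$$\mathcal B_b=W_{T_1}\,\Phi^n\,W_{T'}\,\Psi\,I_b .$$

The ratio $T$ and the shift $a$ of this stage do not depend on $b$. Its force has the form $g+bh$.

Apply $\mathcal B_b$ to $\varepsilon\Sigma$, where $\|\Sigma\|\le R'$. Put $y=Y(H_2\Sigma)$ and $z=\varphi(y+3\pi b/4)$. For large $n$, all the following states are defined:

- After $\Psi I_b$, the state is $\varepsilon'(z\mathbf q+O(\delta))$.
- After $W_{T'}$, it is $z_0\mu^{-n}\ell(\mathbf q)^{-1}(z\mathbf q+O(\delta))$, by (6) and $\varepsilon'<\delta$.
- After $\Phi^n$, it is $\Gamma(z_0z)+O(\delta)$, by Lemma 3.3(iii).
- After $W_{T_1}$, it is $\varepsilon\Sigma'$ with $\Sigma'=\iota\sigma\Gamma(z_0z)+O(\delta)$, by Lemma 3.1.

If $\pm\sin(y+3\pi b/4)\ge1/4$, then (9) and $H_2\iota=\iota$ give $Y(H_2\Sigma')=\pm\pi/2+O(\delta)$. We fix $\delta$ so that this error is at most $\pi/8$.

*Step 3: infinitely many blocks.* Let $\mathcal T(x)=\sqrt Tx+a$. Place $\mathcal B_{\omega_j}$ on $(t_j,t_{j-1})$, using the coordinates $(\mathcal T^jx,T^jt)$. With the origin moved to the fixed point of $\mathcal T$, the force takes the form (11). The total cost is finite, and $\|\zeta(t)\|_2=O(t^{1/4})$.

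It remains to choose $n$. Rescale so that the part $\Phi^n$ of a given block ends at time $1$. That part costs at most $R-1$. The part $\Psi I_b$ was fixed before $n$, and it is shrunk by $T_1/T$, which tends to $0$ as $n\to\infty$. All earlier blocks are further shrunk by powers of $1/T$. So the cost on $(0,1)$ is at most

$$\frac{R-1+o(1)}{1-T^{-1/4}},$$

uniformly in $\omega$. Fix $n$ so that this is at most $R$.

Lemma 3.7 now applies in every block. For every Leray solution, the fields $\Sigma_j=\Sigma(\mathcal T^{-j}\cdot,t_j)$ satisfy

$$\|\Sigma_j\|\le R'\varepsilon,\qquad\Sigma_{j-1}=\mathcal B_{\omega_j}\Sigma_j,$$

as long as the times involved are less than $\tau$. In particular, $u$ is strong for $t>0$, and hence smooth there.

Define $y_j=Y(H_2\Sigma_j/\varepsilon)$ if $\Sigma_j\in X$, and $y_j=0$ otherwise. Step 2 gives (12). By (10), $\Sigma_j\in L_1$ depends continuously on $(\omega_i)_{i>j}$ and $u|_{(0,t_j)}$. The inclusion $X\to L_1$ is a Borel isomorphism onto a Borel set, so $y_j$ is Borel. □

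We give $\{0,1\}^{\mathbb N}$ the fair coin-tossing measure $\mathbf P$.

**Lemma 3.9** *Let each $y_j$ be a Borel function of $(\omega_i)_{i>j}$ alone. Then, with probability one, (12) fails for infinitely many $j$.*

*Proof* Let $C_k$ be the event that (12) holds for all $j>k$. Put $b_j=\pm1$ if $|y_j\mp\pi/2|\le\pi/8$, and $b_j=0$ otherwise. Since $\sin(\pi/8)>1/4$, on $C_k$ we have

$$b_j\ne0\quad\Longrightarrow\quad b_{j-1}=(-1)^{\omega_j}b_j\qquad(j>k). \tag{13}$$

Given $(\omega_i)_{i>j}$, at most one value of $\omega_j$ gives $|\sin(y_j+3\pi\omega_j/4)|<1/4$. So the probability that this inequality holds for $l$ given consecutive indices is at most $2^{-l}$. Almost surely it fails infinitely often. By (12) and (13), almost everywhere on $C_k$ all $b_j$ with $j\ge k$ are nonzero, and

$$b_k=(-1)^{\omega_{k+1}+\dots+\omega_j}\,b_j\qquad(j>k).$$

Let $D$ be the set where these identities hold and $b_k=1$. Flipping $\omega_j$ does not change $b_j$. It therefore maps $D$ to a set $D_j$ of equal measure that is disjoint from $D$. Approximating $D$ by cylinder sets gives $\mathbf P(D\triangle D_j)\to0$. Hence $\mathbf P(D)=0$. The case $b_k=-1$ is the same, so $\mathbf P(C_k)=0$. □

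**Theorem 3.10** *The forces $f_\omega$ in (11) are smooth for $t>0$, supported in $\{|x|\le C\sqrt t\}$, and bounded by $Ct^{-3/2}$. They form a compact subset of $L_1(0,1;L_p)$ for each $1\le p<3$. For $u_0=0$, Leray solutions exist and all of them are smooth for $t>0$.*

*Let $(\mathcal A_n)$ be any non-anticipating scheme on these forces. Then, for almost every $\omega$, there is no $\tau>0$ such that $\mathcal A_nf_\omega$ converges in distributions on $\mathbb R^3\times(0,\tau)$ to a Leray solution of (2) with force $f_\omega$ and $u_0=0$.*

*Proof* The $j$th term of (11) has norm at most $Ct_j^{(3/p-1)/2}$ in $L_1(0,1;L_p)$. So $\omega\mapsto f_\omega$ is continuous for $p<3$. The first paragraph now follows from (11) and Lemmas 2.2 and 3.8.

For each $j$, take an orthonormal basis $(\phi_k)$ of $L_2(\mathbb R^3\times(0,t_j))$ consisting of test fields. Put

$$u^j(\omega)=\sum_k\lim_{n\to\infty}\langle\mathcal A_nf_\omega,\phi_k\rangle\,\phi_k$$

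if the limits exist and are square summable, and $u^j(\omega)=0$ otherwise. By Definition 2.3, $u^j$ is a Borel function of $(\omega_i)_{i>j}$. The same is then true of $y_j$ evaluated at $u^j(\omega)$.

Suppose $\mathcal A_nf_\omega$ converges on $(0,\tau)$ to a Leray solution $u$. Then $u^j(\omega)=u|_{(0,t_j)}$ for all large $j$. By Lemma 3.8, (12) holds for all large $j$. By Lemma 3.9, such $\omega$ form a null set. □

*Remark 1* Subsequences chosen in advance and Cesàro means of a non-anticipating scheme are again non-anticipating schemes, so they also fail. Since the exceptional sets are null, one force $f_\omega$ defeats any given countable collection of schemes.

## 4 Applications

### 4.1 Application to forward–backward splitting

We first answer the positive question, using truncation and an exponential weight in time. Both devices are standard; see [23] for truncation as a route to monotonicity. For $\varrho>0$, let $\pi_\varrho$ be the projection of $\mathbb R^3$ onto the ball of radius $\varrho$. Put

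$$N_\varrho(a)=\pi_\varrho a\otimes\pi_\varrho a,\qquad U(t)=e^{t\Delta}u_0+\int_0^te^{(t-s)\Delta}\mathbb Pf\,ds .$$

The map $N_\varrho$ is $2\varrho$-Lipschitz. Consider the iteration

$$w_0=U,\qquad w_{k+1}(t)=U(t)-\int_0^te^{(t-s)\Delta}\mathbb P\operatorname{div}N_\varrho(w_k)\,ds . \tag{14}$$

For $L_2$ data this is an FBA for a problem of the form (1). Let $E$ be the space of divergence-free fields in $L_2(0,\tau;H^1)$, with

$$\|v\|_E^2=\int_0^\tau\big(\|\nabla v\|_2^2+16\varrho^2\|v\|_2^2\big)\,d\varpi,\qquad d\varpi=e^{-32\varrho^2t}dt .$$

Define

$$\langle Av,\phi\rangle=\langle Jv,\phi\rangle-\int\langle N_\varrho(U+v),\nabla\phi\rangle\,d\varpi,\qquad\langle Bv,\phi\rangle=\int\langle\partial_tv-16\varrho^2v,\phi\rangle\,d\varpi,$$

where $B$ has domain $\{v:\partial_tv\in E^*,\ v(0)=0\}$. The map $A-J$ is $\frac12$-Lipschitz, so $A$ is $\frac23$-inverse strongly monotone. Integration by parts shows that $B$ is monotone. It is maximal because $J+B$ is the Stokes evolution operator, which is onto. With $w_k=U+v_k$, iteration (14) reads $v_{k+1}=(J+B)^{-1}(Jv_k-Av_k)$.

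Let $\mathcal A_n$ return $w_n$ computed with $\varrho=n^{1/4}$. This scheme is non-anticipating and needs no information about the solution.

**Theorem 4.1** *Let $3\le p<\infty$, let the data be as in Theorem 1.1, and suppose that the $L_p$ solution $u$ exists on $[0,\tau]$. Then $\mathcal A_nf\to u$ in $C([0,\tau];L_p)$.*

*Proof* The operator $e^{t\Delta}\mathbb P\operatorname{div}$ has norm at most $Ct^{-1/2}$ on $L_p$. By induction,

$$\|w_k-w_{k-1}\|_{CL_p}\le\|U\|_{CL_p}\big(C\varrho\sqrt{\tau/k}\big)^k .$$

So (14) converges to a fixed point $u_\varrho$. For $\varrho=n^{1/4}$, summing over $k>n$ gives $\|w_n-u_\varrho\|_{CL_p}\to0$. It remains to show that $d=u_\varrho-u\to0$ as $\varrho\to\infty$.

Consider an interval $I=[s,s']$. If $p>3$, let $Z=C(I;L_p)$, $Z'=C(I;L_{p/2})$ and $c_I=C|I|^{(1-3/p)/2}$. If $p=3$, let $Z=L_5(\mathbb R^3\times I)$, $Z'=L_{5/2}(\mathbb R^3\times I)$ and $c_I=C$. The linear Stokes estimates ([8], and [24] for $p=3$) give

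$$\|d\|_Z+\|d\|_{C(I;L_p)}\le C\|d(s)\|_p+c_I\Big((2\|u\|_Z+\|d\|_Z)\|d\|_Z+\|N_\varrho(u)-u\otimes u\|_{Z'}\Big).$$

For $p=3$, the left side is finite because $|N_\varrho(a)|\le\varrho^{4/5}|a|^{6/5}$. The last norm tends to $0$ as $\varrho\to\infty$.

Divide $[0,\tau]$ into finitely many intervals with $c_I\|u\|_Z\le1/8$. A continuity argument in the right endpoint shows that $d\to0$ on each of them in turn. □

Theorems 1.1, 3.10 and 4.1 together give the threshold.

**Corollary 4.2** *Let $2\le p<\infty$ and $u_0=0$. The following are equivalent:*

(i) *Some non-anticipating scheme converges in distributions, for every $f\in L_1(0,1;L_2\cap L_p)$, to a Leray solution on an interval $(0,\tau(f))$.*

(ii) *$p\ge3$.*

### 4.2 Application to other approximation methods

Compositions and fixed linear combinations of non-anticipating maps are non-anticipating. So adding an anchor, inertia or relaxation to (14), with parameters fixed in advance, cannot restore convergence below $p=3$. Theorem 3.10 applies in the same way to Galerkin approximations and hyperviscous regularizations.

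It also applies to Leray's original construction. Fix mollification lengths tending to $0$. Every distributional limit point of the regularized solutions is a Leray solution [5, 9]. Hence, for almost every $\omega$, the regularized solutions with force $f_\omega$ do not converge. The subsequence in Leray's proof must therefore depend on the force.

### 4.3 Application to random forces

Regard (11) as a deterministic force plus additive noise with independent bounded coefficients.

**Corollary 4.3** *Let $u$ be a random element of $L_2(\mathbb R^3\times(0,\tau))$, $\tau\le1$. Suppose that, for every $t$, $u|_{(0,t)}$ is measurable for the completed $\sigma$-field generated by $f_\omega|_{(0,t)}$. Then, almost surely, $u$ is not a Leray solution with force $f_\omega$ and $u_0=0$.*

*Proof* Each $y_j$ agrees almost surely with a Borel function of $(\omega_i)_{i>j}$. Apply Lemmas 3.8 and 3.9. □

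Thus this random equation has no probabilistically strong Leray solution. For Wiener noise, probabilistically strong solutions have been built by convex integration, without the energy inequality [25].

### 4.4 Discussion and conclusion

**Discussion** Theorem 3.10 has three restrictions.

- It uses a force that is singular at $(x,t)=(0,0)$. We do not settle the corresponding question for $f=0$ and $u_0\in L_2$.
- It uses the energy inequality from almost every time, as in Leray's definition. Convergence to weaker kinds of solution is not excluded.
- It does not cover schemes whose early values depend on the later force. This can happen when parameters are chosen from norms over the whole time interval, as the inertial safeguard of [4] would do in a space-time formulation.

**Conclusion** For the forced equations and non-anticipating methods, the suggestion in [4] that $L_2$ is not enough is correct, and the dividing exponent is $3$. For $p\ge3$, one forward–backward scheme approximates the $L_p$ solution throughout its lifespan. For $p<3$, there is a compact family of forces on which every such scheme fails almost surely, although Leray solutions exist and are all smooth for positive times.
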